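# The Value of an Exposed Strategy in Multi-Objective Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Turn-based stochastic games with several reachability and safety objectives are not determined: a player who is shown the opponent's strategy can achieve more than one who commits first. We ask how much more, and how much of the strategy she needs to see. For conjunctions and disjunctions of $n$ objectives we determine the worst-case additive gap exactly. With randomized strategies it is $\gamma(n)$, for an explicit function with $\gamma(y)=1-1/\sqrt y$ at perfect squares. If both players are deterministic, it is $1-1/n$. We then let an observer of the opponent's strategy send one of $m$ messages. With randomized strategies, the worst-case loss for a disjunction of only reachability or only safety objectives is exactly $\gamma(n/m)$ for $m\le n$. For conjunctions of a fixed number $n\ge2$ of objectives, again with randomized strategies, $\Theta(\varepsilon^{-(2n-2)})$ messages are necessary and sufficient to bound the loss by $\varepsilon$ in all games. In contrast, no number of messages gives arbitrarily small loss in all games if a disjunction mixes reachability and safety, or if strategies are deterministic.

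## 1 Introduction

Stochastic games (SGs) [9] model a controller, Eve, who interacts with an adversary, Adam, and with chance. When Eve has a single reachability or safety objective, it does not matter who chooses a strategy first. With several objectives it does [8]. This holds for *conjunctive queries* (CQs), where Eve has to meet all of $n$ probability thresholds, and for *disjunctive queries* (DQs), where one of them suffices.

Winkler and Weininger [20] therefore distinguish two semantics. In the standard one ($\exists\forall$), Eve commits first. In the *asserted-exposure* semantics ($\forall\exists$), she is shown Adam's strategy before she chooses her own. They motivate the latter by sensors that make the environment's behavior observable.

In this paper, we treat exposure as a resource and ask two questions. (1) *How much can exposure be worth?* (2) *How many bits about Adam's strategy does Eve need to obtain this benefit?* For (2), Eve prepares a *menu* of $m$ strategies. Adam sees the menu and chooses his strategy. An observer, who sees Adam's strategy, then tells Eve which entry to play. A menu of size one is the standard semantics. The *loss* of a menu is the amount by which it falls short of full exposure.

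The introductory example of [20] illustrates both questions. A fair coin decides whether Eve or Adam moves, and that player picks one of two targets. Suppose that Eve wants one of the targets, no matter which, to be reached with high probability. If she commits first, Adam does the opposite of what she does, and she obtains $1/2$. With exposure she obtains $3/4$. One bit suffices for this: the observer names the target that Adam favors. Now suppose that she wants *both* targets with probability $1/2$. Then she has to compensate for Adam's bias, and the best menu of size $m$ loses $1/(4m)$. So she needs about $\log(1/\varepsilon)$ bits for precision $\varepsilon$.

In a large game Adam makes many independent decisions, and one might expect the number of bits to grow with the game. We show that for CQs under randomized strategies it can be bounded in terms of $n$ and $\varepsilon$ alone. The example suggests $(n-1)\log(1/\varepsilon)$ bits, which is the cost of naming a point on a Pareto frontier. The true worst case is twice as large.

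**Contributions and overview.** We obtain the following results.

- The exact worst-case gap between the two semantics, for every $n$ (Section 3, Table 1). Under general strategies it is $1/3,\ 4/9,\ 1/2$ for $n=2,3,4$, and its distance from $1$ is asymptotically $1/\sqrt n$. Under deterministic strategies it is $1-1/n$. For reachability DQs and for safety DQs under general strategies, we also find the exact worst-case loss for every menu size.
- The number of bits needed for loss $\varepsilon$ (Section 4, Table 2). For CQs under general strategies and $n\geq 2$, it is $(2n-2)\log_2(1/\varepsilon)\pm O(n\log n)$. For mixed DQs, and under deterministic strategies, it is unbounded for small $\varepsilon$. The upper bound for CQs also yields counter-strategy templates, which were suggested as future work in [20].

**Related work.** Non-determinacy of multi-objective SGs was observed by Chen et al. [8], who also analyze DQs through weighted sums of objectives. Brenguier and Forejt [7] study games with two objectives, with a better complexity bound for determined ones. Ashok et al. [2] approximate the Pareto sets of reachability CQs. Graf, Lin and Majumdar [12] classify which Boolean combinations of *qualitative* objectives are determined. These works concern algorithms, or whether a gap exists. We know of no earlier bound on its size, nor on the information needed to close it.

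Menus are known in robust optimization as finite adaptability or $K$-adaptability [4]. Bounds on their size are given in [17], and convergence as the size grows is studied in [15]. Policy portfolios for robust Markov decision processes are considered in [10]. Square-root gaps also occur for affine policies in two-stage optimization [5]. Alon et al. [1] study leaks of a few bits in single-objective games, where the leak concerns the outcome of the opponent's randomization. Our observer sees only the strategy, which is worthless for a single objective.

We use several classical ideas. Passing from vector payoffs to half-spaces goes back to Blackwell [6]. Lemma 3 treats a menu entry as the private type of an informed player, as in Aumann and Maschler [3]. The combination of randomized rounding and a fixed point in Lemma 9 follows the approach to calibration of Kakade and Foster [14].

## 2 Preliminaries

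**General definitions.** We write $[n]=\{1,\dots,n\}$ and compare vectors component-wise. The unit vectors are $e_1,\dots,e_n$, and $\mathbf 1$ is the all-ones vector. The set of probability vectors in $\mathbb R^n$ is $\Delta$, and $\Delta_N$ consists of those whose entries are multiples of $1/N$.

**Stochastic games and strategies.** An SG is a finite directed graph with an initial state $s_0$, in which every state has a successor. Each state belongs to Eve, to Adam, or to chance. At a state of chance, the successor is drawn from a fixed distribution. A *sink* is a state whose only successor is itself.

A strategy maps each finite path ending in a state of its player to a distribution over the successors. It is *deterministic* if it only uses point distributions. We write $\sigma$ for strategies of Eve and $\tau$ for those of Adam. As in [20], in the *general-strategies* case both players may randomize, and in the *deterministic-strategies* case neither may. By Kuhn's theorem [16], a finite lottery over strategies is equivalent to a single general strategy.

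**Queries.** An objective is $\lozenge T$ (visit $T$) or $\square T$ (never leave $T$). Given $n$ objectives, $p(\sigma,\tau)\in[0,1]^n$ is the vector of their probabilities. A query $\varphi$ consists of the objectives, a threshold vector $x$, and a connective. Its *margin* at $p$ is

$$\varphi(p)=\max_i\,(p_i-x_i)\ \text{ for a DQ},\qquad \varphi(p)=\min_i\,(p_i-x_i)\ \text{ for a CQ}.$$

The query is satisfied iff the margin is non-negative. A *reachability* (*safety*) query has only objectives of that kind. A *mixed* query may have both.

We call an instance *acyclic* if every play enters a sink within a bounded number of steps and the objectives are $\lozenge T_i$ for sets $T_i$ of sinks. In this case, $\lozenge T_i$ is the same event as never leaving the union of $T_i$ and the non-sinks. Lower bounds for acyclic instances therefore apply to reachability and safety queries alike.

**Menus and loss.** For $m\ge1$ we define

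$$\mathsf{val}_m=\sup_{\sigma_1,\dots,\sigma_m}\ \inf_\tau\ \max_{j\in[m]}\ \varphi(p(\sigma_j,\tau)),\qquad \mathsf{val}^{\forall\exists}=\inf_\tau\ \sup_\sigma\ \varphi(p(\sigma,\tau)),$$

$$\mathsf{loss}_m=\mathsf{val}^{\forall\exists}-\mathsf{val}_m\ \ge\ 0 .$$

Thus $\mathsf{loss}_1$ is the gap between the two semantics. If a query is $\forall\exists$-achievable, then lowering all thresholds by more than $\mathsf{loss}_1$ makes it achievable in the standard semantics. Adding the same constant to all thresholds does not change the loss, so in proofs we allow arbitrary real thresholds.

**Lemma 1.** *Swap the players, complement the objectives, and replace $x$ by $\mathbf 1-x$. This turns DQs into CQs and vice versa, and preserves $\mathsf{loss}_1$, under general as well as deterministic strategies.*

*Proof.* The margin is negated. Hence the new $\mathsf{val}_1$ is the old $-\mathsf{val}^{\forall\exists}$, and the new $\mathsf{val}^{\forall\exists}$ is the old $-\mathsf{val}_1$. ∎

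**Weighted objectives.** The next fact is standard, cf. [8].

**Lemma 2.** *For every $w\in\Delta$ there are a number $v(w)$ and deterministic strategies $\sigma_w,\tau_w$ such that*

$$w\cdot p(\sigma_w,\tau)\ \ge\ v(w)\ \ge\ w\cdot p(\sigma,\tau_w)$$

*for all general $\sigma,\tau$. The $\sigma_w$ can be taken from a finite set $\Sigma$ of finite-memory strategies.*

*Proof.* Consider the goal-unfolding, which additionally records the targets visited and the safe sets left so far. Give each of its states the total weight of the objectives that are currently satisfied. This reward is eventually constant along every play, and the expected mean payoff is $w\cdot p$. In finite turn-based SGs with expected mean payoff, both players have optimal memoryless deterministic strategies [18]. Let $\Sigma$ consist of Eve's memoryless deterministic strategies in the unfolding. ∎

We also use the following minimax theorem [11]. Let $X,Y$ be convex sets and let $H\colon X\times Y\to\mathbb R$ be affine in each argument. Suppose that $Y$ is compact and $H$ is lower semicontinuous in its second argument, or that $X$ is compact and $H$ is upper semicontinuous in its first. Then $\sup_X\inf_YH=\inf_Y\sup_XH$.

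## 3 The Value of Exposure

In this section we determine the *worst-case loss*, that is, the supremum of $\mathsf{loss}_m$ over all SGs and all queries of a given class with $n$ objectives. For real $y\ge1$ and $k=\lfloor\sqrt y\rfloor$, let

$$r(y)=\frac{y+k(k+1)}{2k+1},\qquad \gamma(y)=1-\frac{r(y)}{y}.$$

The function $r$ interpolates $\sqrt y$ linearly between consecutive perfect squares. In particular, $\gamma(k^2)=1-1/k$.

**Table 1.** Worst-case loss with $n$ objectives.

| | General strategies | Deterministic strategies |
|---|---|---|
| Mixed DQs or CQs, $m=1$ | $\gamma(n)$ [Lem. 4, 5] | $1-1/n$ [Lem. 6, 7] |
| Reachability or safety DQs, $m\le n$ | $\gamma(n/m)$ [Lem. 4, 5] | see Section 4.2 |

**Theorem 1.** *The worst-case values of $\mathsf{loss}_m$ are exactly as stated in Table 1. The lower bounds hold already for acyclic instances.*

By Lemma 1 it suffices to treat DQs.

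### 3.1 The Value of Exposure under General Strategies

We first show that if Adam can defeat every menu of size $m$, then he can control any $m$ weighted sums at once.

**Lemma 3.** *Let $\varphi$ be a DQ with $\mathsf{val}_m<0$, and let $w^1,\dots,w^m\in\Delta$. Assume that*

*(a) $m=1$, under general or deterministic strategies, or*

*(b) $\varphi$ is a reachability DQ or a safety DQ, under general strategies.*

*Then Adam has a strategy $\tau$, deterministic in case (a), with $w^j\cdot p(\sigma,\tau)\le w^j\cdot x$ for all $\sigma$ and $j$.*

*Proof.* Note that $\varphi(p)\ge w\cdot(p-x)$ for every $w\in\Delta$. In case (a), the strategy $\sigma_{w^1}$ shows that $v(w^1)-w^1\cdot x\le\mathsf{val}_1<0$. So $\tau_{w^1}$ has the required property.

For (b), let $\lambda$ range over distributions on $[m]$ and put

$$H=\sum_j\lambda_j\,w^j\cdot\big(p(\sigma_j,\tau)-x\big).$$

Then $H\le\max_j\varphi(p(\sigma_j,\tau))$, so $\sup_{\lambda,\sigma_1,\dots,\sigma_m}\inf_\tau H<0$. It suffices to exchange the supremum and the infimum. Indeed, we then get a $\tau$ with $H<0$ for all $\lambda,\sigma_1,\dots,\sigma_m$, and we can take $\lambda$ to be a point distribution.

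We use realization plans [19]. For a finite path $h$ from $s_0$, let $\rho_j(h)$ be $\lambda_j$ times the product of the probabilities that $\sigma_j$ gives to Eve's moves on $h$. The resulting tuples $(\rho_1,\dots,\rho_m)$ are exactly the $[0,1]$-valued solutions of these equations:

- $\sum_j\rho_j(s_0)=1$;
- $\rho_j(h)=\sum_s\rho_j(hs)$ if $h$ ends in a state of Eve;
- $\rho_j(h)=\rho_j(hs)$ for every successor $s$ otherwise.

They form a convex set $X$, which is compact in the product topology. In the same way, Adam's strategies give a compact convex set $Y$ of plans $\rho'$.

Let $H_\ell$ be defined like $H$, but with the objectives evaluated on the first $\ell$ steps. It is a finite linear combination of terms $\rho_j(h)\rho'(h)$ and $\rho_j(s_0)$. Hence it is continuous, and affine in each argument. For reachability, $H_\ell$ increases to $H$, so $H$ is lower semicontinuous. For safety, $H_\ell$ decreases to $H$, so $H$ is upper semicontinuous. In both cases $H$ is affine in each argument, and the minimax theorem applies. ∎

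**Lemma 4.** *In the general-strategies case, $\mathsf{loss}_1\le\gamma(n)$ for mixed DQs. For reachability DQs and for safety DQs, $\mathsf{loss}_m\le\gamma(n/m)$ for all $m\le n$.*

*Proof.* Fix $\eta>0$ and shift the thresholds so that $\mathsf{val}_m=-\eta$. Every margin is at least $-x_i$, so $x_i>0$ for all $i$.

Let $K=(K_1,\dots,K_m)$ be disjoint non-empty subsets of $[n]$. Let $w^j$ be supported on $K_j$, with $w^j_i$ proportional to $1/x_i$. Lemma 3 gives a strategy $\tau_K$ with $\sum_{i\in K_j}p_i(\sigma,\tau_K)/x_i\le|K_j|$ for all $\sigma$ and $j$. In particular,

$$p_i(\sigma,\tau_K)\le|K_j|\,x_i\qquad\text{for } i\in K_j. \tag{1}$$

Adam now draws $K$ at random. Put $y=n/m$, $k=\lfloor\sqrt y\rfloor$ and $\theta=(y-k^2)/(2k+1)\in[0,1)$, so that $r(y)=k+\theta$. He draws $b\in\{\lfloor m\theta\rfloor,\lceil m\theta\rceil\}$ with mean $m\theta$. He then draws, uniformly, a tuple of disjoint sets of which the first $b$ have size $k+1$ and the others size $k$. This is possible because $mk+b\le\lceil m\,r(y)\rceil\le n$. We have

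$$\mathbb E\sum_j|K_j|=m\,r(y),\qquad \mathbb E\sum_j|K_j|^2=mk^2+m\theta(2k+1)=n .$$

Let $\tau$ be the resulting lottery over the $\tau_K$. Given the sizes, an index $i$ lies in $K_j$ with probability $|K_j|/n$. We use (1) if $i$ lies in one of the sets, and $p_i\le1$ otherwise. For every $\sigma$ and $i$, this yields

$$p_i(\sigma,\tau)\ \le\ \frac{\mathbb E\sum_j|K_j|^2}{n}\,x_i+1-\frac{\mathbb E\sum_j|K_j|}{n}\ =\ x_i+\gamma(y).$$

Thus $\mathsf{val}^{\forall\exists}\le\gamma(y)$ and $\mathsf{loss}_m\le\gamma(y)+\eta$. As $\eta$ was arbitrary, the claim follows. ∎

This argument looks wasteful. For $m=1$, Adam ignores all but about $\sqrt n$ objectives, and (1) discards all but one term of a sum. Nevertheless, the bound is optimal.

**Lemma 5.** *In the general-strategies case, for all $m\le n$ there are acyclic DQ instances with $\mathsf{loss}_m$ arbitrarily close to $\gamma(n/m)$.*

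*Proof.* Let $y=n/m$, $k=\lfloor\sqrt y\rfloor$, $\alpha=1/(2k+1)$ and $N>n$. The game has three steps.

1. Adam chooses $a=(a^1,\dots,a^m)\in(\Delta_N)^m$.
2. Eve chooses $i\in[n]$.
3. The play moves to the sink $t_i$ with probability $g_i(a)=\min\{1,\ \alpha/\max_ja^j_i\}$, where $\alpha/0=\infty$. Otherwise it moves to a sink that is not a target.

The objectives are $\lozenge\{t_i\}$, each with threshold $\alpha$.

*Full exposure.* Fix $a$. Assign each $i$ with $g_i(a)<1$ to some $j$ that maximizes $a^j_i$. Suppose that $\kappa$ indices are assigned to $j$. Their entries $a^j_i$ sum to at most $1$. By the inequality of arithmetic and harmonic means, their values $g_i(a)$ sum to at least $\alpha\kappa^2$. Since $\kappa$ is an integer, $(\kappa-k)(\kappa-k-1)\ge0$, which is equivalent to $\kappa-\alpha\kappa^2\le\alpha k(k+1)$. Summing over $j$ gives

$$\sum_i\big(1-g_i(a)\big)\le m\,\alpha k(k+1).$$

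This inequality also holds in expectation for any randomized choice of $a$. So against every $\tau$ there is an $i$ such that always choosing $i$ reaches $t_i$ with probability at least $1-\alpha k(k+1)/y$. Therefore

$$\mathsf{val}^{\forall\exists}\ \ge\ 1-\frac{\alpha k(k+1)}{y}-\alpha\ =\ \gamma(y).$$

*Menus.* Fix $\sigma_1,\dots,\sigma_m$. Consider the matrix game in which Adam picks $a$, a maximizer picks $(j,i)$, and the payoff is $p_i(\sigma_j,a)$. Write a mixed strategy of the maximizer as $(\lambda_jw^j_i)_{j,i}$, where $\lambda$ is a distribution on $[m]$ and $w^j\in\Delta$.

Since $\sum_i\lceil(N-n)w^j_i\rceil\le N$, there are $a^j\in\Delta_N$ with $a^j\ge\frac{N-n}{N}w^j$. For this $a$ we have $w^j_i\,g_i(a)\le\alpha N/(N-n)$ for all $i$ and $j$. The number $w^j\cdot p(\sigma_j,a)$ is an average of these products over Eve's choice of $i$. So the expected payoff is at most $\alpha N/(N-n)$.

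By the minimax theorem, some randomized choice of $a$ keeps all $p_i(\sigma_j,\cdot)$ at or below this bound. Hence $\mathsf{val}_m\le\alpha n/(N-n)$, which tends to $0$ as $N\to\infty$. ∎

### 3.2 The Value of Exposure under Deterministic Strategies

Without randomization, Adam cannot draw the set $K$. We show that this raises the worst-case gap to $1-1/n$.

**Lemma 6.** *In the deterministic-strategies case, $\mathsf{loss}_1\le1-1/n$ for mixed DQs.*

*Proof.* As before, shift the thresholds so that $\mathsf{val}_1=-\eta<0$, which implies $x_i>0$ for all $i$. Let $K=\{i\mid x_i<1/n\}$. For $i\notin K$, every outcome satisfies $p_i\le1\le x_i+1-1/n$.

If $K\neq\emptyset$, then Lemma 3(a) gives, as in (1), a deterministic $\tau$ with

$$p_i(\sigma,\tau)\le n\,x_i\le x_i+1-1/n$$

for all $\sigma$ and all $i\in K$. If $K=\emptyset$, take any $\tau$. In both cases $\mathsf{val}^{\forall\exists}\le1-1/n$. Now let $\eta\to0$. ∎

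**Lemma 7.** *In the deterministic-strategies case, there is an acyclic instance with $n$ disjoint targets and the following properties. With exposure, Eve reaches some target with probability $1$. Without exposure, Adam can hold every target to probability $1/n$.*

*Proof.* The game keeps a set $R\subseteq[n]$, initially $[n]$, and proceeds in rounds. With probability $1/|R|$, Eve chooses a sink $t_i$ with $i\in R$, and the game ends. Otherwise Adam removes one element from $R$, and the next round starts. The objectives are $\lozenge\{t_i\}$. Each of the $n$ rounds is the last one with probability exactly $1/n$.

Every move of Eve ends the game. Hence a deterministic $\tau$ fixes the order of the removals, and some index $i$ is never removed. If Eve knows $\tau$, she always chooses $t_i$.

Conversely, fix a deterministic $\sigma$. In each round, Adam removes the index that $\sigma$ would have chosen in that round. Then Eve's choices in the $n$ rounds are distinct, and each target is reached with probability $1/n$. ∎

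With all thresholds equal to $1/n$, this instance has $\mathsf{loss}_1=1-1/n$, which completes the proof of Theorem 1. For $n=2$ it is the example from the introduction. That example is thus extremal for deterministic strategies. For general strategies it is not, since $1/4<\gamma(2)=1/3$.

## 4 Information Complexity

We now fix the loss and ask for the menu size. For a class of queries with $n$ objectives, let $M(n,\varepsilon)$ be the least $m$ such that $\mathsf{loss}_m\le\varepsilon$ for all SGs and all queries in the class. If there is no such $m$, we put $M(n,\varepsilon)=\infty$. The observer has to send $\lceil\log_2M(n,\varepsilon)\rceil$ bits.

**Table 2.** The menu size $M(n,\varepsilon)$ for $n\ge2$ and $0<\varepsilon\le1$.

| | General strategies | Deterministic strategies |
|---|---|---|
| Reachability or safety DQs | $\le n$, with equality if $\varepsilon<\frac2{3n}$ | $\infty$ if $\varepsilon<\frac14$ [Lem. 11] |
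| Mixed DQs | $\infty$ if $\varepsilon<\frac16$ [Lem. 8] | $\infty$ if $\varepsilon<\frac14$ [Lem. 11] |
| Reachability, safety or mixed CQs | between $\left(\frac1{150n^3\varepsilon}\right)^{2n-2}$ and $\left(\frac{4n}\varepsilon\right)^{2n-2}$ [Lem. 9, 10] | $\infty$ if $\varepsilon<\frac16$ [Lem. 11] |

**Theorem 2.** *The menu size $M(n,\varepsilon)$ satisfies the bounds in Table 2. In particular, for CQs under general strategies and fixed $n\ge2$, it is $\Theta(\varepsilon^{-(2n-2)})$.*

Repeating an objective does not change the margin. So the infinite entries only need to be shown for $n=2$.

### 4.1 Information Complexity under General Strategies

The entry for reachability or safety DQs follows from Theorem 1, because $\gamma(1)=0$ and $\gamma(n/(n-1))=2/(3n)$. The restriction to one kind of objective cannot be dropped.

**Lemma 8.** *In the general-strategies case, there is an SG with five states and a DQ with one reachability and one safety objective such that $\mathsf{loss}_m\ge1/6$ for every $m$.*

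*Proof.* In each round, first Adam and then Eve may either quit or continue. If Adam quits, the play moves to the sink $t$. If Eve quits, a fair coin moves it to $t$ or to another sink $f$. The objectives are to reach $t$, and to avoid both $t$ and $f$. Both thresholds are $1/2$. A strategy is just a distribution of the round in which its player quits, where "never" is allowed.

Suppose that Adam's distribution gives total probability $q$ to quitting. If Eve never quits, then $p_2=1-q$. If she quits in round $\ell$, then $p_1\to(1+q)/2$ as $\ell\to\infty$. One of these two numbers is at least $2/3$, so $\mathsf{val}^{\forall\exists}\ge1/6$.

Now fix a finite menu and $\eta>0$. Choose $\ell$ such that every entry gives probability at most $\eta$ to the finite rounds from $\ell$ on. Adam quits in round $\ell$ with probability $1/2$, and never otherwise. Then $p_2\le1/2$ for every entry. Conditioned on Eve's round being smaller than $\ell$, or on it being "never", the sink $t$ is reached with probability $1/2$. Hence $p_1\le1/2+\eta$, and so $\mathsf{val}_m\le0$. ∎

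For CQs, mixing the two kinds of objectives causes no such problem. The observer only has to send a weight vector, although with precision about $\varepsilon^2$ rather than $\varepsilon$.

**Lemma 9.** *In the general-strategies case, fix an SG, $n$ reachability or safety objectives, and $0<\varepsilon\le1$. There is a menu of at most $(4n/\varepsilon)^{2n-2}$ strategies such that, for all thresholds and all $\tau$, some entry has CQ margin at least $\mathsf{val}^{\forall\exists}-\varepsilon$. Each entry is a lottery over at most $n$ members of $\Sigma$.*

*Proof.* We first define the menu. For $w\in\Delta$ put $W_i=w_1+\dots+w_i$ and $W_0=0$. For $\theta\in[0,1)$, define the rounding $[w]_{N,\theta}\in\Delta_N$ by

$$([w]_{N,\theta})_i=\frac{\lfloor NW_i+\theta\rfloor-\lfloor NW_{i-1}+\theta\rfloor}{N}.$$

It differs from $w$ by less than $1/N$ in each component. As $\theta$ varies, it takes at most $n$ values, because each of the floors with $0<i<n$ jumps at most once. For uniformly random $\theta$ and $w,w'\in\Delta$,

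$$\Pr\big([w]_{N,\theta}\ne[w']_{N,\theta}\big)\ \le\ N\sum_{i<n}|W_i-W'_i|. \tag{2}$$

Let $N=\lceil2n/\varepsilon\rceil$. Let $\hat\sigma_w$ draw $\theta$ uniformly and then play $\sigma_{[w]_{N,\theta}}$. The menu is $\{\hat\sigma_w\mid w\in\Delta_{N^2}\}$. Its size is at most $(N^2+1)^{n-1}\le(4n/\varepsilon)^{2n-2}$.

Shift the thresholds so that $\mathsf{val}^{\forall\exists}=0$, which implies $x\le\mathbf 1$. Then raise all negative thresholds to $0$. This keeps $\mathsf{val}^{\forall\exists}\ge0$ and cannot increase any margin. It thus suffices to find, for each $\tau$, an entry with $p\ge x-\varepsilon\mathbf 1$, where now $x\in[0,1]^n$.

Against $\tau_w$, Eve can come arbitrarily close to meeting all thresholds. Hence $v(w)\ge w\cdot x$, and so

$$w\cdot\big(p(\sigma_w,\tau)-x\big)\ge0\qquad\text{for all } w\in\Delta \text{ and all } \tau. \tag{3}$$

Fix $\tau$ and put $g(w)=p(\hat\sigma_w,\tau)-x+\frac nN\mathbf 1$. By (2), the function $g$ is continuous on $\Delta$. Apply (3) to $[w]_{N,\theta}$, and use $\|w-[w]_{N,\theta}\|_1\le n/N$ and $\|p-x\|_\infty\le1$. Averaging over $\theta$ gives $w\cdot g(w)\ge0$.

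Let $d_i(w)=\max\{0,-g_i(w)\}$. By Brouwer's theorem, the map

$$w\ \mapsto\ \frac{w+d(w)}{1+\|d(w)\|_1}$$

has a fixed point $w^*\in\Delta$. At this point $d=\|d\|_1\,w^*$. Therefore

$$0\ \le\ \|d\|_1\,(w^*\cdot g)\ =\ d\cdot g\ =\ -\sum_id_i^2 .$$

So $d=0$, that is, $p(\hat\sigma_{w^*},\tau)\ge x-\frac nN\mathbf 1$.

Finally, let $w'=[w^*]_{N^2,0}\in\Delta_{N^2}$. Its partial sums are within $1/N^2$ of those of $w^*$. By (2), passing from $\hat\sigma_{w^*}$ to $\hat\sigma_{w'}$ changes each probability by at most $n/N$. Hence $p(\hat\sigma_{w'},\tau)\ge x-\frac{2n}N\mathbf 1\ge x-\varepsilon\mathbf 1$. ∎

As a by-product we obtain exact counter-strategy templates. Only an initial lottery has to depend on Adam's strategy.

**Corollary 1.** *In the general-strategies case, for every mixed CQ and every $\tau$, some lottery over at most $n$ members of $\Sigma$ has margin at least $\mathsf{val}^{\forall\exists}$ against $\tau$.*

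*Proof.* These lotteries form a compact set, on which the margin is continuous. Let $\varepsilon\to0$ in Lemma 9. ∎

Rounding the probabilities of these lotteries shows that $O(\varepsilon^{-(n-1)})$ entries suffice in any *fixed* game, with a constant that depends on $|\Sigma|$. The next lemma shows that the exponent must double if the bound is to hold for all games. Intuitively, the observer has to communicate both a weight vector and the way in which Eve should randomize around it.

**Lemma 10.** *In the general-strategies case, let $n\ge2$ and $\varepsilon>0$. There is an acyclic CQ instance in which $\mathsf{loss}_m\le\varepsilon$ implies $m\ge(150n^3\varepsilon)^{-(2n-2)}$.*

*Proof.* We may assume $\varepsilon\le1/(72n^2)$, since otherwise the bound is below $1$. Let $N\ge n/\varepsilon$. In the game, Eve acts as a bookmaker.

1. Eve chooses $w\in\Delta_N$.
2. Adam either passes or bets on some $i\in[n]$.
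3. Chance draws a sink $I\subseteq[n]$, which belongs to the target $T_j$ iff $j\in I$. The indices are included in $I$ independently. The vector of their probabilities is $\frac12\mathbf 1$ after a pass, and $\frac12\mathbf 1+\frac12(e_i-w_i\mathbf 1)$ after a bet on $i$.

All thresholds are $1/2$. A strategy of Eve is a distribution $\mu$ on $\Delta_N$.

*Full exposure.* Fix $\tau$, and let $u(w)=p(w,\tau)-x$ be the result of choosing $w$. Then $w\cdot u(w)=0$ and $\|u(w)\|_\infty\le1/2$. For $\lambda\in\Delta$, the choice $w=[\lambda]_{N,0}$ gives $\lambda\cdot u(w)\ge-n/(2N)\ge-\varepsilon$. By the minimax theorem, some $\mu$ has $\mathbb E_\mu u(w)\ge-\varepsilon\mathbf 1$. Hence $\mathsf{val}^{\forall\exists}\ge-\varepsilon$.

Put $\eta=3\varepsilon$. If $\mathsf{loss}_m\le\varepsilon$, then some menu of size $m$ has, for every $\tau$, an entry with margin at least $-\eta$. We say that such an entry *answers* $\tau$. We construct many strategies of Adam, no two of which have a common answer.

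*Adam's strategies.* Let $h=25n^2\eta$. Choose $c\in\Delta$ and $\beta\in[\frac14,\frac12]^n$ as follows.

- For $i<n$, the entry $c_i$ is from the grid with spacing $h$ in $[\frac1{2n},\frac1n]$ that starts at $\frac1{2n}$. The last entry $c_n$ is then at least $\frac1n$.
- For $i<n$, the entry $\beta_i$ is from the grid with spacing $h$ in $[\frac14,\frac12]$ that starts at $\frac14$. The last entry is $\beta_n=\frac12$.

There are at least $(2nh)^{-(2n-2)}=(150n^3\varepsilon)^{-(2n-2)}$ such pairs.

Let $\iota(w)$ be the least index $i$ that maximizes $w_i-c_i$. At $w$, the strategy $\tau_{c,\beta}$ bets on $\iota(w)$ with probability $2\beta_{\iota(w)}$ and passes otherwise. Suppose that $\mu$ answers $\tau_{c,\beta}$, that is,

$$u:=p(\mu,\tau_{c,\beta})-x=\mathbb E_\mu\big[\beta_{\iota(w)}\big(e_{\iota(w)}-w_{\iota(w)}\mathbf 1\big)\big]\ \ge\ -\eta\mathbf 1 .$$

*The answer determines $c$.* Since $\max_i(w_i-c_i)\ge0$, we have

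$$-\eta\ \le\ c\cdot u\ =\ -\mathbb E_\mu\big[\beta_{\iota(w)}(w_{\iota(w)}-c_{\iota(w)})\big]\ \le\ -\tfrac14\,\mathbb E_\mu\max_i(w_i-c_i)\ \le\ 0. \tag{4}$$

So the mean $\bar w$ of $\mu$ satisfies $\bar w_i-c_i\le4\eta$ for all $i$. These differences sum to zero, hence $\|\bar w-c\|_\infty\le4n\eta$. As $8n\eta<h$, at most one grid point $c$ has this property.

*The answer determines $\beta$.* Let $\pi_j=\mu\{w\mid\iota(w)=j\}$, which depends only on $\mu$ and $c$. Then $u_j$ equals $\beta_j\pi_j$ minus a term that does not depend on $j$. From $c\cdot u\le0$, $u\ge-\eta\mathbf 1$ and $c_j\ge1/(2n)$, we get $u_j\le2n\eta$. Consequently

$$|\beta_j\pi_j-\beta_l\pi_l|=|u_j-u_l|\le3n\eta\qquad\text{for all } j,l. \tag{5}$$

Some $\pi_l$ is at least $1/n$. Since $\eta\le1/(24n^2)$, it follows that $\beta_j\pi_j\ge\frac1{4n}-3n\eta\ge\frac1{8n}$, and so $\pi_j\ge\frac1{4n}$ for all $j$.

Suppose that $\mu$ also answers $\tau_{c,\beta'}$. Applying (5) with $l=n$ to both $\beta$ and $\beta'$ gives $|\beta_j-\beta'_j|\,\pi_j\le6n\eta$. Thus $|\beta_j-\beta'_j|\le24n^2\eta<h$ for all $j$, and $\beta=\beta'$.

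Each menu entry therefore answers at most one of the strategies $\tau_{c,\beta}$, which proves the bound. ∎

### 4.2 Information Complexity under Deterministic Strategies

Under deterministic strategies, the number of bits can be exponential in the number of states, even for two objectives and constant loss. The reason is that Adam can use a long string of decisions as a substitute for randomness, and only an observer who transmits much of this string can exploit the difference.

**Lemma 11.** *In the deterministic-strategies case, for every $\ell\ge1$ there are acyclic instances with $O(\ell)$ states and two objectives, one DQ and one CQ, with the following property. If $\delta>0$ and $m<\frac12\exp(2^{\ell+1}\delta^2)$, then $\mathsf{loss}_m\ge\frac14-\delta$ for the DQ and $\mathsf{loss}_m\ge\frac16-\delta$ for the CQ.*

*Proof.* The DQ game starts with $\ell$ fair coin tosses. After each toss the two branches rejoin, so there are $N=2^\ell$ equally likely histories that lead to the same state of Eve. There she either lets a fair coin choose between the sinks $t_1$ and $t_2$, or *delegates* this choice to Adam. The objectives are $\lozenge\{t_1\}$ and $\lozenge\{t_2\}$, both with threshold $1/2$.

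A deterministic $\tau$ chooses the same sink after at least $N/2$ of the histories. If Eve knows $\tau$, she delegates after exactly $N/2$ of these and nowhere else. She obtains $(\frac34,\frac14)$ or $(\frac14,\frac34)$, so $\mathsf{val}^{\forall\exists}\ge1/4$.

Now fix a menu and draw a deterministic $\tau$ uniformly at random. For each entry, $p_1-\frac12$ is $\frac1{2N}$ times a sum of at most $N$ independent uniform signs. By Hoeffding's inequality [13], $|p_1-\frac12|>\delta$ has probability at most $2\exp(-2N\delta^2)$. By the union bound, some $\tau$ keeps both $p_1$ and $p_2=1-p_1$ within $\delta$ of $\frac12$ for all entries. Hence $\mathsf{val}_m\le\delta$.

For the CQ, we add a new initial state. With probability $2/3$ it leads to the game above. With probability $1/3$ it leads to a state where Eve chooses $t_1$ or $t_2$. The thresholds remain $1/2$.

With exposure, Eve plays as above, and in the new state she chooses the sink that received $\frac14$. This yields $(\frac12,\frac12)$, so $\mathsf{val}^{\forall\exists}\ge0$. Given a menu, Adam uses the strategy $\tau$ found above. For each entry, the sink that it does not choose in the new state is reached with probability at most $\frac23(\frac12+\delta)$. Hence $\mathsf{val}_m\le-\frac16+\delta$. ∎

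For fixed $m$ and $\delta$, the condition on $m$ holds for all large $\ell$. This completes the proof of Theorem 2.

## 5 Conclusion and Future Work

We have measured the distance between the standard and the asserted-exposure semantics in two ways. In terms of probability, its worst case is $\gamma(n)$ under general strategies and $1-1/n$ under deterministic ones. In terms of information, and under general strategies, $\lceil\log_2n\rceil$ bits close the gap for reachability DQs and for safety DQs. For CQs, $(2n-2)\log_2(1/\varepsilon)\pm O(n\log n)$ bits are needed to close it up to $\varepsilon$. Neither bound depends on the game. No such bounds exist for mixed DQs or for deterministic strategies.

Some questions remain open. Our bounds for CQs are tight up to constant factors only for fixed $n$, and we do not know the growth of $M(n,\varepsilon)$ in $n$ for constant $\varepsilon$. For mixed DQs and for deterministic strategies, we have shown that the worst-case loss does not tend to zero as the menu grows, but we have not determined its limit. It would also be interesting to know the complexity of finding a smallest menu for a given game.
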